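# Whether Reluplex Needs to Split is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reluplex verifies neural networks by extending the simplex method with steps that repair violated ReLU constraints. It splits on a ReLU only after repairing it more often than an empirically chosen threshold allows. We ask when repairs alone can find a counter-example, and show that this question is undecidable in exact arithmetic. We construct a fixed network with one hidden layer, and a family of interval queries that differ only in two output bounds. One known input satisfies all of the queries. Yet the $n$-th query can be solved without splitting, for some choice of pivots, repairs and derived bounds, exactly when a universal counter machine halts on input $n$. Consequently, no computable threshold is always large enough, and every terminating strategy sometimes splits needlessly. After a small change to the repair rule, one repair per ReLU can solve every satisfiable query.

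## 1 Introduction

Complete verifiers for networks with *Rectified Linear Units* (*ReLUs*) rely on case splitting: they assume that a ReLU is active or inactive, and backtrack if necessary. Each split can double the remaining work, and so much effort goes into avoiding splits.

The Reluplex algorithm of Katz, Barrett, Dill, Julian and Kochenderfer [10] avoids them by *repairing* the current assignment. It gives each ReLU two variables and lets them disagree. Once all linear constraints hold, it overwrites one variable of a violated ReLU with the value that the other calls for, and then resumes the simplex method. A split occurs only when the same ReLU has been repaired too often. The threshold is 5 in [10], and the values 20 and 1 are used in [15]. Some threshold is needed, because repairs can loop [2].

A loop, however, may only reflect a poor choice of pivots or repairs. This leaves a basic question: *given a satisfiable query, can Reluplex solve it without splitting if it makes the best choices, and how large a threshold does it need?* One might expect a mild answer. Satisfiability of these queries is in NP [10, 13], and for purely linear constraints a short sequence of pivots always exists [8]. Even predicting a fixed pivot rule, such as Dantzig's, is only PSPACE-complete [6].

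We show that the question is as hard as the halting problem. The main difficulty is that the search has many choices, nearly all of which depart from any intended simulation. We control them arithmetically. Each register of the simulated machine starts with its own prime in its denominator. No rule can recreate such a prime once it has been lost, and every solution needs all of them. Any departure from the simulation loses a prime, and from then on a split is unavoidable.

Specifically, we (i) identify an arithmetic obstruction to repairs, which can force a split even when almost every input is a counter-example; (ii) prove that the need to split is undecidable, already for one network with one hidden layer; (iii) deduce that neither a sufficient threshold nor an optimal strategy is computable; and (iv) give a variant of the repair rule for which a threshold of one suffices.

Section 2 recalls the calculus and fixes our conventions. Section 3 presents the obstruction, Section 4 the construction, and Section 5 its consequences. Sections 6 and 7 cover related work and open questions. Proofs not given in the text appear in the appendix.

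## 2 Background

**Queries.** A *query* consists of a feed-forward ReLU network with rational weights and a linear output layer, together with a closed interval for each input and output. It is *satisfiable* if some input meets all of the interval constraints.

We use the encoding of [10]. There is a variable for every input and output, and a *pair* $(b,f)$ for every hidden node, with $f\geq 0$. Each linear equation $\sum c_ix_i=d$ of the network contributes an auxiliary variable $a$, a tableau row $a=\sum c_ix_i$, and bounds $l(a)=u(a)=d$. A *configuration* records the basic variables, the tableau, the bounds $l,u$, the pairs, and an assignment $\alpha$ satisfying the tableau. Initially the auxiliary variables are basic and $\alpha=0$.

A configuration or assignment is *feasible* if it satisfies the tableau and all bounds. A pair is *violated* if $\alpha(f)\neq\max(0,\alpha(b))$. All arithmetic is exact.

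**The Reluplex Rules.** To *move* a non-basic variable is to change its value and recompute the basic variables. Apart from splitting and reporting unsatisfiability, the following steps are available.

- **Pivot** exchanges an out-of-bounds basic variable with a non-basic variable in its row that has slack in the required direction.
- **Update** moves an out-of-bounds non-basic variable into its bounds.
- **Update$_b$** moves the non-basic $b$ of a violated pair to $\alpha(f)$, provided $\alpha(f)\geq0$. **Update$_f$** moves the non-basic $f$ of a violated pair to $\max(0,\alpha(b))$. We call these two steps *repairs*.
- **PivotForRelu** exchanges a basic member of a pair with any non-basic variable in its row.
- **Bound derivation** tightens a bound of a basic variable by interval arithmetic on its row. We also allow tightening across a pair: $u(f):=\max(0,u(b))$, $u(b):=u(f)$ and $l(f):=l(b)$. A pair may be *eliminated*, that is, fixed to one phase, once $l(b)\geq0$, $l(f)>0$ or $u(b)\leq0$.
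- **ReluSuccess** accepts a feasible configuration with no violated pair.

**Runs.** A *run* is a finite sequence of these steps, starting from the initial configuration, that obeys three conventions.

1. Repairs and PivotForRelu are applied only in feasible configurations. This is the search order of [10, Section 6 and Appendix III].
2. Update moves a variable to one of its bounds, as in the worked example of [10] and in the simplex method of [5]. The abstract rule permits any value between the bounds. Read that way, it could move out-of-bounds inputs directly to a guessed solution.
3. A first-layer node whose input is positive on the whole input box is eliminated before the search begins: its pair is replaced by the linear equation $f=b$.

Every other choice is free. This includes the pivot rule, the pair to repair, the direction of the repair, and the amount of bound derivation. A run is *successful* if it ends with ReluSuccess. Thus, a satisfiable query *needs a split* exactly when it has no successful run.

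## 3 From Repairs to Arithmetic

A repair copies a value, but does not solve the equation $f=b$. It therefore introduces no denominators beyond those already present in the tableau, the bounds and the assignment.

**Lemma 1.** *Let $\mathbb Z\subseteq\Lambda\subseteq\Lambda'\subseteq\mathbb Q$ be rings. Suppose that the finite initial bounds and the entries of every tableau lie in $\Lambda$, and that no pair is eliminated during a run. Then all finite bounds remain in $\Lambda$. Once all variables have values in $\Lambda'$, they continue to do so.*

The next lemma gives a way to rule out eliminations.

**Lemma 2.** *Let $Q$ be a set of assignments that are feasible for the initial bounds. Suppose that on $Q$, for every pair, $b$ takes a negative value, $f$ takes the value $0$, and both have maximum $1$. Then every derived bound holds on $Q$, and no pair is eliminated during any run.*

**Example.** Take the running example of [10] and replace each hidden node by $k\geq3$ copies. The network has input $x$, has $k$ nodes with $b=x$ and $k$ nodes with $b=-x$, and outputs $y=\sum f=k|x|$. Consider the query $x\in[-1,1]$, $y\in[1,k-1]$. Its solutions make up a fraction $1-2/k$ of the input range.

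Lemma 2 applies to the feasible assignments in which every $f$ is at most $1$. In the coefficient matrix, the column of $x$ has entries $0,\pm1$, and all other columns are signed unit vectors. The matrix is therefore totally unimodular, and Lemma 1 applies with $\Lambda=\Lambda'=\mathbb Z$. But no integer $x$ is a solution. Reluplex must split, whatever its threshold and heuristics.

**Steering the Search.** To construct successful runs, we use the freedom to keep chosen variables out of the basis.

**Lemma 3.** *Let $F$ be a set of non-basic variables, and let $\alpha^*$ be a feasible assignment that agrees with the current one on $F$.*

*(i) Pivot and Update steps can reach a feasible configuration while $F$ stays non-basic and unchanged.*

*(ii) Suppose that the current configuration is feasible, and that repairing a member $e$ of a violated pair would give it the value $\alpha^*(e)$. Then, using one repair, a run can reach a feasible configuration in which $F\cup\{e\}$ is non-basic and agrees with $\alpha^*$.*

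*Both parts also hold if the bounds of one basic variable are disregarded in $\alpha^*$ and in the configuration reached. That variable then stays basic.*

## 4 Encoding a Counter Machine

A two-counter machine has labeled instructions of two kinds: "increment counter $j$ and go to $\ell'$", and "if counter $j$ is zero go to $\ell'$, otherwise decrement it and go to $\ell''$". By Minsky's theorem [12], there is such a machine $M$ for which halting from counter values $(n,0)$ is complete for the recursively enumerable (r.e.) sets. Let $\ell_0$ be its initial label and $g$ its halting label. We may assume that $M$ empties both counters before halting.

**Theorem 1.** *There are a network $N$ with one hidden layer and a computable sequence of queries $\varphi_0,\varphi_1,\ldots$ on $N$ such that:*

*(i) the queries share a bounded input box and differ only in two output bounds;*

*(ii) one input satisfies all of them; and*

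*(iii) $\varphi_n$ has a successful run if and only if $M$ halts from $(n,0)$.*

Runs can be enumerated, and so the existence of a successful run is r.e.-complete. We now describe $N$ and $\varphi_n$.

**Stacks.** Given a *base* $o\in(1/3,2/3)$, assign values to binary words by
$$[\varepsilon]=o,\qquad [0w]=\frac{[w]}3,\qquad [1w]=\frac{2+[w]}3 .$$
Each gap of the middle-thirds Cantor set contains the value of exactly one word. Two words are *adjacent* if one is obtained from the other by *pushing* a letter in front. The reverse operation is a *pop*.

Suppose that linear constraints tie two pairs to a quantity $x\in[0,1]$ as follows:
$$(b,f)=(3x-2,\;x),\qquad (b,f)=(1-3x,\;1-x). \tag{1}$$
Each pair is violated unless $x\in\{0,1\}$. If $x=[w]$, then Update$_b$ on the first pair gives $b$ the value it has at $x=[1w]$. Update$_f$ on that pair gives $f$ the value it has at $x=[w']$ if $w=1w'$, and gives it the value $0$ otherwise. The second pair behaves in the same way for the letter $0$. Thus, each repair proposes a push or a pop, or sets a variable to $0$.

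**Gates.** Define $w_0=011$, $w_{2m+1}=10w_{2m}$ and $w_{2m+2}=01w_{2m+1}$. The word $w_{2m}$ represents the counter value $m$. A *gate* is either a singleton $S_m=\{w_{2m}\}$ or the set of words with values in one of the intervals
$$E=\tfrac1{81}[24,27],\quad O=\tfrac1{81}[54,57],\quad U=\tfrac1{81}[8,57],\quad V=\tfrac1{81}[24,73].$$
These endpoints belong to the Cantor set, so the gates do not depend on the base. The gate $E$ consists of the words beginning with $011$, and $O$ of those beginning with $100$.

For any base, each gate is cut out by an interval $[\gamma,\gamma']\subset(0.05,0.95)$ whose endpoints can be perturbed without changing the gate. For $S_m$, take a short interval around its value. For the other gates, move each endpoint slightly into the gap on its outer side.

**The Control Graph.** We build an undirected graph $H$ in which each vertex carries a gate for each counter. There is a vertex for every label of $M$, and an additional vertex $\iota$. These carry $(E,E)$, except that $g$ carries $(S_0,S_0)$.

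For each possible transition of $M$, we join its two labels by a path of new vertices. On the counter concerned, their gates are, in order:

| Transition | Gates |
|---|---|
| increment | $U,O,V$ |
| decrement | $V,O,U$ |
| successful zero test | $S_0$ |

On the other counter their gate is $E$. We also add an increment path for the first counter from $\iota$ to itself. Finally, we join $\iota$ to $\ell_0$ through one new vertex with gates $(S_n,S_0)$. This gate $S_n$ is the only part of $H$ that depends on $n$.

There are two *counter stacks* $c_1,c_2$, and a *flag stack* $q_v$ for each vertex $v$. A *state* assigns a word to every stack. It is *legal* if

- every flag holds $\varepsilon$ (*off*) or $1$ (*on*);
- the vertices that are on form a nonempty clique; and
- the counter words belong to the gates of every vertex that is on.

Two states are *adjacent* if they differ by one push or pop. In the *start state* only $\iota$ is on, and in the *final state* only $g$ is on. In both, the counters hold $w_0$.

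**Lemma 4.** *A path of legal states joins the start state to the final state if and only if $M$ halts from $(n,0)$.*

**Walls.** The *registers* are the stacks and three more quantities $s,r,z$. All range over $[0,1]$, and we write $x_i$ for a general register. The stacks and $s$ are called *marked*. Let $|H|$ be the number of vertices, and put
$$\beta_v=3q_v-\tfrac32,\qquad K=2|H|+4,\qquad h=\beta_g-\sum_{v\neq g}\beta_v-\frac{c_1+c_2}{2}-Ks .$$
The following inequalities are called *walls*:
$$\beta_v+Ks\geq-\tfrac14,\qquad -\beta_v+Ks\geq-\tfrac54, \tag{2}$$
$$\sum_v\beta_v+Ks\geq\tfrac12,\qquad -\beta_v-\beta_{v'}+Ks\geq-\tfrac32, \tag{3}$$
$$c_j-\beta_v+Ks\geq d^+_{v,j},\qquad -c_j-\beta_v+Ks\geq d^-_{v,j}, \tag{4}$$
$$r-h\geq0. \tag{5}$$
Here $v$ ranges over the vertices, $v'\neq v$ over the vertices not adjacent to $v$, and $j$ over $\{1,2\}$. Let $P$ be the set of points of the unit cube that satisfy all walls.

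**The Network.** For each register, $N$ has an input $\xi_i=x_i-\theta_i$ with interval $[-\theta_i,1-\theta_i]$. Its hidden nodes are:

| Node | Weighted sum $b$ | Required value of $f$ |
|---|---|---|
| a *carrier* for each register $x_i$ | $x_i+1$ | none |
| a node for each stack $x_i$ | $3x_i-2$ | $x_i$ |
| another node for each stack $x_i$ | $1-3x_i$ | $1-x_i$ |
| the *copy* node | $2r-1$ | $z$ |
| the *lock* node | $1-\lambda z$ | $z$ |

The carriers are always active and are eliminated at the outset. Through them, the output layer can form any affine function of the registers.

For each of the other nodes, an output computes the difference between $f$ and its required value, and is constrained to $[0,0]$. For each wall, an output computes the left-hand side, and has the right-hand side as its lower bound. We denote the output for (5) by $y$.

**Choosing the Constants.** The coefficient matrix $A$ of the tableau equations depends only on the underlying graph of $H$ and on $\lambda$. Let $A^\circ$ be this matrix with $\lambda=1$. We make the following choices, in order.

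1. Give the marked registers distinct primes $p_i>1000K$ that divide neither the numerator nor the denominator of any nonzero minor of $A^\circ$. Stack $i$ uses the base $1/2+1/p_i$. We identify a state with the values of its stacks, together with $s=1/p_s$.
2. Let $\theta$ be the start state, extended by $r=z=0$.
3. Choose dyadic rationals $d^\pm_{v,j}$ so that, when $v$ is on and $s=1/p_s$, the walls (4) confine $c_j$ to an interval $[\gamma,\gamma']\subset(0.05,0.95)$ that cuts out the gate of $v$. This is possible because the endpoints may be perturbed.
4. Let $h^*$ be the value of $h$ in the final state. Put $z^*=2h^*-1$ and $\lambda=1/z^*-1$.

Only the two bounds belonging to the gate $S_n$ depend on $n$.

**Lemma 5.** *The walls have the following properties.*

*(i) Every legal state satisfies (2)–(4) strictly. A state that is adjacent to a legal state and satisfies (2)–(4) is legal.*

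*(ii) Every legal state other than the final one has $h<0$. Moreover, $1/2<h^*<3/4$, so that $0<z^*<1/2$ and $\lambda>1$.*

*(iii) $P$ contains the entire face $s=1$ of the cube.*

In particular, setting all stacks to $0$, $s=1$, $r=h^*$ and $z=z^*$ satisfies every $\varphi_n$. This gives parts (i) and (ii) of Theorem 1.

**Why the Search Must Follow the Machine.** The lock is satisfied only at $z=z^*$, whose denominator contains every $p_i$. Initially, $p_i$ occurs only in register $i$. Pushes and pops preserve it. If the simplex method instead restores one of the walls (2)–(4) by adjusting register $i$, that register becomes a function of the others, and $p_i$ is lost. The primes can pass to $r$, and from there to $z$, only through wall (5), which can be tight at a legal state only if that state is final. Sections III and IV of the appendix make this precise and prove part (iii).

## 5 Consequences for Thresholds and Strategies

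**Corollary 1.** *There is no computable function $\tau$ such that every query $\varphi$ with a successful run has one with at most $\tau(\varphi)$ repairs per pair. This holds even for queries on the fixed network $N$.*

*Proof.* By Claim 1 of the appendix, a successful run of $\varphi_n$ with $R$ repairs yields a path of at most $R$ steps through legal states, from the start state to the final one. For a given $R$, finitely many paths need to be checked. A computable bound on $R$ would thus decide whether $M$ halts. ∎

In the next two statements, derivations may split but otherwise obey the conventions of Section 2.

**Corollary 2.** *Every computable strategy that always terminates with an answer splits on infinitely many queries $\varphi_n$ that have a successful run.*

*Proof.* All $\varphi_n$ are satisfiable. If there were only finitely many such queries, then observing whether the strategy splits would decide halting with finitely many exceptions. ∎

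**Corollary 3.** *For some $\kappa>0$, no algorithm distinguishes satisfiable queries that need no split from those that need splits on at least a fraction $\kappa$ of their ReLUs.*

*Proof.* Place $k$ copies of $\varphi_n$ side by side, for any $k$. If $M$ halts, make all copies feasible as in the proof of Claim 2, and then solve them in turn.

Conversely, the tableau is always block diagonal. Consider a branch that ends with ReluSuccess. If it has no split in some copy, then its steps within that copy form a successful run of $\varphi_n$. Hence, if $M$ does not halt, the branch splits in all $k$ copies. Take $1/\kappa$ to be the number of hidden nodes of $N$. ∎

**A Different Repair Rule.** These phenomena come from copying values. To see this, give each pair a variable $t=f-b$ with $t\geq0$. In a feasible configuration, the pair is satisfied exactly when $f=0$ or $t=0$. This is the standard complementarity form of a ReLU. Replace the two repairs by "move $f$ to $0$" and "move $t$ to $0$", and let PivotForRelu apply to $t$.

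**Proposition 1.** *With these rules, every satisfiable query has a successful run that repairs each pair at most once.*

*Proof.* Fix a solution $\alpha^*$, and reach a feasible configuration by Lemma 3(i) with $F=\emptyset$. While some pair is violated, choose $e\in\{f,t\}$ with $\alpha^*(e)=0$. Apply Lemma 3(ii), whose proof is unchanged, and add $e$ to $F$. The variable $e$ stays at $0$, so its pair is satisfied in all later feasible configurations. ∎

The proposition does not say how to make the right choices. It does show that, for the modified rules, the existence of a successful run coincides with satisfiability, and so is in NP.

## 6 Related Work

In [10], the authors observe that splits can often be avoided, and use a threshold to ensure termination. Albarghouthi [2] notes that repairs alone may loop, and Bunel et al. [3] describe them as a heuristic without guarantees. Wu et al. [15] study the choice of repair direction experimentally. We are not aware of an earlier analysis of what repairs can achieve under the best choices.

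Felgenhauer and Middeldorp [7] construct cycles for the SMT version of the simplex method. Disser and Skutella [4], Adler et al. [1], and Fearnley and Savani [6] prove NP-hardness or PSPACE-completeness for predicting particular pivot rules. In those settings, the search moves among finitely many bases. Theorem 1 concerns all rules at once, and the problem is undecidable because the non-basic variables of Reluplex can store unbounded information. For freely chosen pivots on linear constraints, Fukuda and Terlaky [8] prove that short admissible sequences exist. Lemma 3 and Proposition 1 borrow their idea of guiding the pivots by a known solution.

Representing stacks by Cantor-type expansions is familiar from Siegelmann and Sontag's work on recurrent networks [14]. Our network is feed-forward, and the iteration is supplied by the verifier. Simulating a deterministic machine by reversible moves is also classical [11]. Gopalan et al. [9] use such a simulation to prove hardness of connectivity among the solutions of Boolean constraints. Our additional ingredient is the use of primes and a lock to make the simplex method respect the simulation.

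## 7 Conclusion and Next Steps

We showed that no algorithm can tell whether Reluplex needs to split, even when the network is fixed and a counter-example is supplied. The splitting threshold must therefore remain a heuristic for the original repair rules.

The result concerns the calculus over exact rationals, and does not cover floating-point implementations that accept small ReLU violations. The proof also uses all three conventions of Section 2. We do not know whether undecidability persists if Update may choose arbitrary values, or if always-active nodes are left as pairs. Another open direction is to find classes of networks for which a sufficient threshold can be computed.

# Appendix: Supplementary Material

## I Basic Properties of Runs

*Proof of Lemma 1.* A derived bound is a $\Lambda$-linear combination of earlier bounds, a copy of an earlier bound, or $0$. Pivots and bound derivation leave the assignment unchanged. Every other step moves a non-basic variable to a bound, to $0$, or to the value of another variable. If all values lie in $\Lambda'$, so does the size $\delta$ of this move. Each basic variable changes by $\delta$ times a tableau entry. ∎

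*Proof of Lemma 2.* Suppose that the current bounds hold on $Q$. Then every pair has $l(b)<0$, $l(f)=0$, $u(b)\geq1$ and $u(f)\geq1$. Hence no pair can be eliminated, and tightening across a pair gives bounds that hold on $Q$. Interval arithmetic on a row also gives such bounds, because $Q$ satisfies every tableau. The lemma follows by induction. ∎

*Proof of Lemma 3.* We use the following result of Dutertre and de Moura [5]. Suppose that all non-basic variables are within bounds. Repeatedly pivot the least-index out-of-bounds basic variable with the least-index variable that affords it slack, and move the former to its violated bound. This procedure terminates, and it ends in a feasible configuration whenever the constraints are feasible.

For (i), first move every out-of-bounds non-basic variable to its violated bound. None of them is in $F$. Then run the procedure as though both bounds of each variable in $F$ were equal to its current value. These constraints are feasible, as $\alpha^*$ shows. The variables of $F$ never afford slack, and every step is also allowed under the true bounds.

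For (ii), the repair changes the value of $e$, so $\alpha^*(e)\neq\alpha(e)$ and $e\notin F$. If $e$ is basic, its row must contain a variable outside $F$, because both assignments satisfy the row. Exchange the two by PivotForRelu. Then repair $e$ and apply (i) to $F\cup\{e\}$.

Finally, a basic variable whose bounds are disregarded is never selected to leave the basis, so the steps remain allowed. ∎

## II The Legal States Simulate the Machine

*Proof of Lemma 4.* In units of $1/81$, words with the following prefixes have values in the following intervals:

| Prefix | 000 | 0010 | 0011 | 010 | 011 | 100 | 101 | 11 |
|---|---|---|---|---|---|---|---|---|
| Interval | [0,3] | [6,7] | [8,9] | [18,21] | [24,27] | [54,57] | [60,63] | [72,81] |

No two words of $E$ are adjacent, and the same holds for $O$ and for each $S_m$. If $w\in E$, its connected component within $U$ is the path
$$w,\quad 0w,\quad 10w,\quad 010w .$$
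Indeed, these words lie in $U$, and all their other neighbors begin with $000$, $0010$, $101$ or $11$. The path meets $E$ only in $w$, and meets $O$ only in $10w$.

Exchanging the letters $0$ and $1$ exchanges $E$ with $O$, and $U$ with $V$. Hence the component of $w\in O$ within $V$ meets $O$ only in $w$, and meets $E$ only in $01w$. The component of $w_0$ within $V$ is $\{011,1011\}$, because the other neighbors $11$, $0011$, $01011$ and $11011$ have values in $(75,78)$, $[8,9]$, $[18,21]$ and $[74,75]$. This component misses $O$.

Define a *position* to be a vertex of $H$ together with two words in its gates. A *move* between positions either follows an edge of $H$ or replaces one word by an adjacent word. Write $(\ell,m,m')$ for the position $(\ell,w_{2m},w_{2m'})$, where $\ell$ is a label or $\iota$.

Consider a walk that leaves such a position and continues until it next meets a label or $\iota$. By the component descriptions above, it either returns to the same position or crosses one path of $H$, performing that path's operation forwards or backwards. In particular, crossing $U,O,V$ takes $w_{2m}$ to $w_{2m+2}$, and the reverse crossing is impossible from $w_0$. Every valid operation between existing positions can be performed in this way.

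From $(\iota,0,0)$ we can therefore reach all positions $(\iota,m,0)$. Their only link to the machine leads to $(\ell_0,n,0)$. Since $M$ is deterministic, two machine configurations related by one step either both lead to halting or both fail to. It follows that $(\iota,0,0)$ is connected to $(g,0,0)$ exactly when $M$ halts from $(n,0)$.

It remains to compare positions with legal states. A move along an edge is simulated by switching the new flag on and then the old flag off. A move of a word is simulated directly. Conversely, the positions given by the vertices that are on in a legal state are connected, because those vertices form a clique. Adjacent legal states share a vertex that is on, and so determine the same component of positions. ∎

*Proof of Lemma 5.* In any state, replacing every $1/p_i$ by $0$ changes $h$ and the left-hand sides of (2) and (3) by at most
$$\frac{3|H|+1+K}{1000K}<\frac1{100}.$$
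After this replacement, the flag words $\varepsilon,1,0,01,11$ give $\beta_v=0,1,-1,-2/3,4/3$, respectively. These are the only flag words that occur in a legal state or a state adjacent to one. The walls (2) accept the first two and reject the others. When all flags are off or on, the walls (3) say that the vertices that are on form a nonempty clique.

If $v$ is on, the walls (4) express its gates. Switching $v$ off decreases $\beta_v$ by $1-2/p_{q_v}>0.95$, after which these walls hold for all $c_j\in[0,1]$. No wall among (2)–(4) is tight in any state, because its left-hand side has $p_s$ in the denominator and its right-hand side is dyadic. This proves (i).

For (ii), consider a legal state. If $g$ is off, then $h\leq-1+1/100$. If $g$ is on, both counters hold $w_0$, whose value for base $1/2$ is $17/54$. If another flag is also on, then $h\leq-17/54+1/100$. Otherwise the state is final, and $|h^*-37/54|<1/100$.

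For (iii), note that $|\beta_v|\leq3/2$ on the cube and that all $d^\pm_{v,j}$ are negative. Substituting $s=1$ and $K=2|H|+4$ shows that every wall holds. ∎

## III A Successful Run Implies Halting

Call a rational number *$p$-integral* if $p$ does not divide its denominator. Let $\Lambda$ be the ring of numbers that are $p_i$-integral for every marked $i$. In any state, the value of marked register $i$ is $p_j$-integral exactly when $j\neq i$.

**Lemma 6.** *The number $z^*$ is not $p_i$-integral for any marked $i$. The number $\lambda$ is a unit of $\Lambda$, and the entries of every tableau lie in $\Lambda$.*

*Proof.* Every marked register occurs in $h$ with a coefficient that is a unit of $\Lambda$. For each $i$, exactly one term of $h^*$ thus fails to be $p_i$-integral. So every $p_i$ divides the denominator of $z^*$, and $\lambda=1/z^*-1\equiv-1\pmod{p_i}$.

The number $\lambda$ occurs in $A$ only in the lock's equation $a=b+\lambda\xi_z$. The variables $a$ and $b$ occur in no other equation. Hence $A$ is obtained from $A^\circ$ by multiplying this row by $\lambda$ and dividing these two columns by $\lambda$. All nonzero minors of $A$ are therefore units of $\Lambda$. By Cramer's rule, tableau entries are ratios of minors, up to sign. ∎

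From now on we use translated coordinates. Take the solution of the tableau equations that equals $\theta$ on the inputs and $0$ on all hidden and output variables, and add it to all assignments and bounds. It vanishes on the pairs, so the translation commutes with every rule. The inputs are now the registers themselves, and start at $\theta$. All other non-basic variables start at $0$, and all finite initial bounds are dyadic.

The feasible assignments correspond bijectively to the points of $P$. On these assignments, the variables are of three kinds:

- *constant variables*, namely the auxiliary variables and the outputs constrained to $0$;
- *wall variables*, the outputs for (2)–(5); and
- *register variables*, the inputs and hidden variables. Each is an affine function of a single register, with coefficients in $\Lambda$ and a slope that is a unit of $\Lambda$.

By Lemma 5(ii) and (iii), Lemma 2 applies to $P$. Thus, no pair is eliminated during a run, and all derived bounds hold on $P$. By Lemmas 1 and 6, all finite bounds lie in $\Lambda$.

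We need one more observation. A variable that leaves the basis by Pivot is out of bounds. If it is still non-basic at the next feasible configuration, it must have been moved to a bound in the meantime. Wall variables can leave the basis in no other way, and are never repaired. Therefore:

> $(\ast)$ In a feasible configuration, a non-basic wall variable equals $0$ or one of its present or former bounds.

**Claim 1.** *If $\varphi_n$ has a successful run with $R$ repairs, then a path of at most $R$ steps through legal states joins the start state to the final state.*

*Proof.* At the end of the run the lock is satisfied. Hence $z=\max(0,1-\lambda z)$, which gives $z=z^*$. If at some point all non-basic values were $p_i$-integral, then all values would be. By Lemma 1 they would remain so, contradicting Lemma 6. Thus:

> $(\ast\ast)$ In every configuration of the run, and for every marked $i$, some non-basic variable has a value that is not $p_i$-integral.

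We consider the feasible configurations of the run in order, and prove the following by induction, up to the first occurrence of the final state.

(a) The marked registers form a legal state. The first such state is the start state. It changes only after a repair, and then to an adjacent state.

(b) If the state is not final, then $r,z\in\Lambda$.

Since $z^*\notin\Lambda$, this shows that the final state occurs, and the claim follows.

*The first feasible configuration.* Only Pivot, Update and bound derivation have been used so far. Each non-basic variable therefore has its initial value or was last moved to a bound. The only possible values outside $\Lambda$ are the values $\theta_i$ of the marked inputs. By $(\ast\ast)$, all of these are present, and so the state is the start state.

*The next feasible configuration.* Let $C$ satisfy (a) and (b) with a non-final state, and let $C'$ be the next feasible configuration. Pivot and Update do not apply in $C$. If the step leaving $C$ is PivotForRelu or bound derivation, the assignment is unchanged and remains feasible, so there is nothing to prove.

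Otherwise, the step repairs a variable $e$. It is followed only by Pivot, Update and bound derivation until $C'$ is reached. Each variable that is non-basic in $C'$ has either stayed non-basic and unchanged since the repair, or was last moved to a bound.

Many of these values are known to lie in $\Lambda$. This holds for bounds and constant variables, and for wall variables by $(\ast)$. By (b), it holds for old and repaired values of the variables of $r$ and $z$. It also holds if the repair assigns $0$. By the description of the pairs (1), only two kinds of exception remain:

- a variable of a marked register that has the same value as in $C$; and
- the variable $e$, holding the value that corresponds to a push or pop of its stack.

An exceptional value belonging to register $i$ is $p_j$-integral for all $j\neq i$. By $(\ast\ast)$, every marked register therefore has an exceptional non-basic variable. Since $C'$ is feasible, this variable determines the register. So the marked registers of $C'$ form a state that is equal or adjacent to that of $C$. This state is legal by Lemma 5(i), which proves (a).

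*The registers $r$ and $z$.* For the first configuration, and for the configuration following a repair, we have shown that all non-basic variables of $r$ and $z$ have values in $\Lambda$. Suppose that the state is not final. Then $y=r-h>0$, and all other walls are strict as well. Varying $s$ slightly in either direction stays in $P$, and produces both larger and smaller values of $y$. Hence $y$ equals no bound that holds on $P$. By $(\ast)$, it is basic.

Changing $r$ alone, and ignoring inequalities, gives another solution of the tableau equations. It differs from the current one only in $y$ and in the variables of $r$. Since the non-basic values determine the assignment, some variable of $r$ must be non-basic. Its value lies in $\Lambda$, and hence so does $r$. The same argument applies to $z$, which occurs in no wall. This proves (b). ∎

## IV Halting Implies a Successful Run

**Claim 2.** *If a path of legal states joins the start state to the final state, then $\varphi_n$ has a successful run.*

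*Proof.* Take a shortest such path. We use no bound derivation.

*Initialization.* By Lemma 5, $\theta\in P$. Apply Lemma 3(i) with $F$ equal to the set of inputs. We reach a feasible configuration at $\theta$ in which every register has a non-basic variable, which we call its *anchor*.

*Simulation.* Each step of the path is a push or a pop, and corresponds to a repair of one of the violated pairs (1). For every step except the last, the new state together with $r=z=0$ lies in $P$. Apply Lemma 3(ii), taking $F$ to be the anchors of all other registers. The repaired variable becomes the new anchor of its stack.

*The last step.* At this point $y>0$, so $y$ is basic by $(\ast)$. Perform the last step in the same way, disregarding the bound on $y$. We reach the final state with $r=z=0$, and the only variable out of bounds is $y=-h^*$.

Let $F$ consist of the anchors of all registers except $r$. The final state together with $r=h^*$ and $z=0$ lies in $P$, so the procedure of Lemma 3(i) applies. Its first two steps pivot $y$ out of the basis and move it to $0$. Stop there, add $y$ to $F$, and apply Lemma 3(i) again. The resulting feasible configuration has $r=h^*$ and $z=0$.

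*Satisfying the lock.* The copy pair now has $b=z^*>0$ and $f=0$. Apply Lemma 3(ii) to Update$_f$ on this pair, keeping the anchors of the stacks in $F$. The final state with $r=h^*$ and $z=z^*$ serves as $\alpha^*$. We obtain $z=z^*$, and the repaired variable becomes the anchor of $z$.

*The remaining pairs.* Treat the stacks one at a time. If a stack has value below $2/3$, Update$_f$ on its first pair sends it to $0$. Otherwise, Update$_f$ on its second pair sends it to $1$. Apply Lemma 3(ii) with the anchors of $z$ and of the other stacks in $F$, and take the repaired variable as the new anchor. A suitable $\alpha^*$ exists on the face $s=1$, by Lemma 5(iii).

Finally, if the copy pair is violated, repair it by Update$_b$ while keeping the anchors of $z$ and of all stacks in $F$. Again $\alpha^*$ can be taken on the face $s=1$, with $r=h^*$. All stacks now lie in $\{0,1\}$, and $2r-1=z=z^*$. No pair is violated, so ReluSuccess applies. ∎

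Claims 1 and 2, together with Lemma 4, prove part (iii) of Theorem 1.
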